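# Two-stage bisection methods for mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Systems $Ax=\Phi(x)$ are treated under the classical hypotheses that $\Phi$ is $P$-bounded, with $P$ known, and that $|A^{-1}|P$ has norm at most $\varrho<1$ in a given weighted max-norm. Splitting methods then need of the order of $1/(1-\varrho)$ outer iterations per digit in the worst case. We show that, if $P$ has at most $d$ nonzero entries per row, a box containing the solution can be shrunk by the factor $1-1/(8\sqrt d+4)$ per outer iteration, whatever $\varrho$ and the order of the system. No differentiability, symmetry or monotonicity is assumed. An outer iteration uses one batch of evaluations of $\Phi$, one small linear program per row, and a number of linear solves that is essentially logarithmic in $1/(1-\varrho)$. For $H$-matrices and bounded $d$, the expected total work is nearly linear. A lower bound for randomized parallel methods shows that, for $\varrho$ near one and batches of polynomial size, the order $\sqrt d$ is optimal up to a logarithmic factor.

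*Mathematics Subject Classification:* 65H10, 65F10, 65Y20

## 1. Introduction

Our subject is the cost of solving

$$Ax=\Phi(x),\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and $\Phi:\mathbb R^n\to\mathbb R^n$ is accessible only through its values. We assume throughout that a matrix $P\ge O$, a vector $v>0$ and a number $0<\varrho<1$ are known such that

$$|\Phi(x)-\Phi(y)|\le P|x-y|\quad\text{for all }x,y,\qquad |A^{-1}|Pv\le\varrho v.\tag{2}$$

A mapping with the first property is called $P$-bounded. We denote by $d$, $1\le d\le n$, a bound on the number of nonzero entries in a row of $P$. For a discretized reaction–diffusion system, $d$ is the number of species and does not depend on the mesh. The matrix $A$ may be dense.

Bai, Migallón, Penadés and Szyld [4], extending [3], proved that synchronous and asynchronous block two-stage methods converge globally for (1), with any number of inner iterations. Their pointwise theorems, for monotone matrices and for $H$-matrices, concern special cases of (2); see Lemma 2.1. All these methods are parallel approximations of the following one.

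**Algorithm 1 (Picard).** Choose $x_0$.

For $i=1,2,\ldots$

$\qquad$ Solve $Ax_i=\Phi(x_{i-1})$.

If $A$ is monotone and $\Phi(x)=Px+b$, the convergence factor of Algorithm 1 is $\rho(A^{-1}P)$. The methods of [4, Theorem 3.2] are no faster, because their nonnegative iteration matrices map a Perron vector $u$ of $A^{-1}P$ to a vector that is at least $\rho(A^{-1}P)u$. Thus additional inner iterations do not remove the factor $1/(1-\varrho)$ from the number of outer ones. This factor can be very large. For example, a stiff dissipative reaction term is brought into the form (2) by adding $Kx$ to both sides of (1), and $\varrho\to1$ as $K$ grows.

We determine how many outer iterations, that is, successive batches of evaluations of $\Phi$, are really needed. Given (2) and a box containing the solution, the results are as follows.

- The radius of the box can be reduced by a factor $\varepsilon\le 1/2$ in $O(\sqrt d\log(1/\varepsilon))$ outer iterations, independently of $n$ and $\varrho$. A batch consists of $O(d+\log n)$ evaluations of $\Phi$, or of $O(d^2)$ evaluations of each component (Theorem 3.4).
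- If each $\Phi_j$ is monotone in each variable, in a known direction, then a single evaluation of $\Phi$ and an exact inner solve halve the radius, for every $d$ (Theorem 3.4).
- The inner problem can be solved to the required accuracy with $O(\Lambda\log2\Lambda)$ linear systems, where $\Lambda=1+\ln\frac1{1-\varrho}$ (Theorem 4.2). Under the $H$-matrix hypotheses of [4] and for bounded $d$, this gives nearly linear expected work (Corollary 4.3).
- With $M$ evaluations of each component per batch, the best possible number of digits gained per batch is of exact order $1-\varrho+\sqrt{(\log M)/d}$, in the parameter range of Corollary 5.2.

To our knowledge, no earlier bound for the class (2) is independent of both $n$ and $\varrho$. The monotone convergence theory of Newton's method needs differentiability and convexity [18]. Momentum and extrapolation methods are surveyed in [19]. Their guarantees, such as the local ones in [2] and the global ones for decomposed monotone operators in [15], contain a power of the condition number. Cutting methods for Euclidean [14] and max-norm [8] contractions depend only logarithmically on $1/(1-\varrho)$, but their evaluation bounds grow at least linearly with $n$. Nearly linear work is known for linear diagonally dominant systems [9], [10] and for obstacle problems with a symmetric graph Laplacian [7]; see also [22].

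Several ingredients have earlier sources. Shrinking an enclosure by a linearized problem is the idea of interval Newton methods [17]. Solving a coarse model and refining the scale appears in [13] for separable convex optimization, and fitted linear models are standard in derivative-free optimization [12]. The inner iteration uses a smoothing of the kind studied in [6], with a multiplicative stability property similar to that in [11]. The lower bound uses the hidden chain technique of [16]. The new point is the notion of model in Definition 3.1, and its construction. Such a model can be a poor approximation of $\Phi$, yet its error is not amplified by $1/(1-\varrho)$.

Section 2 collects notation and tools. The outer iteration is analyzed in Sect. 3 and the inner iteration in Sect. 4. Section 5 contains the lower bound and shows that the blockwise hypotheses of [4] cannot replace (2). Arithmetic is exact throughout.

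## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise, and $\mathbf 1$ is the vector of ones. We write

$$\|x\|_v=\max_j|x_j|/v_j,\qquad V=\mathrm{diag}(v),\qquad X(c,r)=\{x:\|x-c\|_v\le r\}.$$

The function $\pi(s)=\max\{-1,\min\{s,1\}\}$, like other scalar functions, acts on vectors componentwise, and $s_+=\max\{s,0\}$.

A matrix is monotone if it has a nonnegative inverse. The comparison matrix $\langle A\rangle$ has entries $|a_{jj}|$ on the diagonal and $-|a_{jk}|$ elsewhere. If $\langle A\rangle$ is monotone, $A$ is an $H$-matrix, and then $|A^{-1}|\le\langle A\rangle^{-1}$; see [4, Lemma 2.2].

**Lemma 2.1.** *(a) Under (2), the mapping $A^{-1}\Phi$ is a contraction with constant $\varrho$ in $\|\cdot\|_v$. Hence (1) has a unique solution $x_\star$, and $x_\star\in X(x_0,r_0)$ for any $x_0$ and*

$$r_0=\|x_0-A^{-1}\Phi(x_0)\|_v/(1-\varrho).\tag{3}$$

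*(b) Let $K=A$ with $A$ monotone, or $K=\langle A\rangle$ with $A$ an $H$-matrix. If $\rho(K^{-1}P)<1$, the second condition in (2) holds with $v=(K-P)^{-1}\mathbf 1$ and some $\varrho<1$.*

*Proof.* Part (a) follows from (2) and the contraction principle. In (b), $v=(I-K^{-1}P)^{-1}K^{-1}\mathbf 1>0$, and $|A^{-1}|Pv\le K^{-1}Pv=v-K^{-1}\mathbf 1<v$. □

For each row $j$, fix a set $S_j$ of exactly $d$ indices that contains all $k$ with $P_{jk}>0$. Then $\Phi_j$ depends only on the variables in $S_j$. It will be sampled on point sets of the following kind.

**Definition 2.2.** A *design* is a finite list $Z$ of vectors in $\{-1,1\}^d$, invariant under $z\mapsto-z$, such that

$$\operatorname*{avg}_{z\in Z}|t^{\mathrm T}z|\ge\tfrac12\|t\|_2\qquad\text{for all }t\in\mathbb R^d.\tag{4}$$

**Lemma 2.3.** *(a) A design with $O(d^2)$ vectors can be constructed in time polynomial in $d$.*

*(b) There is a list of $O(d+\log n)$ vectors in $\{-1,1\}^n$ whose restriction to every $S_j$ is a design.*

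*(c) For every integer $1\le m\le d$ there is a set $Z'\subset\{-1,1\}^d$ of $O(2^md^2)$ vectors whose convex hull contains $[-\lambda,\lambda]^d$, where $\lambda=\sqrt{m/(8d)}$.*

*Proof.* (a) Take a four-wise independent sample space of signs of size $O(d^2)$, constructed as in [1], together with its negative. For $\|t\|_2=1$, the variable $t^{\mathrm T}z$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|t^{\mathrm T}z|\ge1/\sqrt3$.

(b) Draw $M$ independent uniform sign vectors $z_1,\dots,z_M$, and put $\chi(s)=\min\{|s|,5\}$. Since $\chi(s)\ge|s|-s^2/20$, we have $\mathbb E\chi(t^{\mathrm T}z_1)>0.52$ for every unit vector $t$. Let $Y_j$ be the supremum of

$$\mathbb E\chi(t^{\mathrm T}z_1)-\frac1M\sum_{k=1}^M\chi(t^{\mathrm T}z_k)$$

over unit vectors $t$ supported in $S_j$. The symmetrization and contraction inequalities [5] give $\mathbb EY_j\le2\sqrt{d/M}$. The bounded differences inequality [5] gives $\Pr(Y_j>\mathbb EY_j+u)\le e^{-2Mu^2/25}$. Take $u=0.01$ and let $M$ be a large constant multiple of $d+\log n$. With positive probability, all $Y_j$ are then at most $0.02$. Adjoin the negatives of such a sample.

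(c) Divide the coordinates into $m$ groups of size at most $2d/m$. Let $Z'$ consist of all vectors obtained from the design $Z$ in (a) by changing the signs of some of the groups. If $t_1,\ldots,t_m$ are the parts of $t$ supported on the groups, then

$$\max_{z\in Z'}t^{\mathrm T}z=\max_{z\in Z}\sum_{k=1}^m|t_k^{\mathrm T}z|\ge\frac12\sum_{k=1}^m\|t_k\|_2\ge\lambda\|t\|_1 .$$

The right-hand side is the support function of $[-\lambda,\lambda]^d$. □

The next result, the nearly linear solver for row diagonally dominant systems, is used only in Corollary 4.3.

**Lemma 2.4.** [9], [10] *Let $C\in\mathbb R^{n\times n}$ have $\nu$ nonzero entries and satisfy $\|C\|_\infty\le1-\alpha$, where $0<\alpha<1$. Given $f$ and $0<\tau<1$, a randomized algorithm finds $u$ with $\|u-(I-C)^{-1}f\|_\infty\le\tau\|f\|_\infty$ in an expected number $O\big((\nu+n)\log^{O(1)}(2n/(\alpha\tau))\big)$ of arithmetic operations.*

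The cited papers use Euclidean norms and allow a small probability of failure. Changing the norm affects only the logarithm. A failure can be detected from the residual, since $\|(I-C)^{-1}\|_\infty\le1/\alpha$, and the solve is then repeated.

## 3. Outer iterations

At each outer iteration we know a box $X(c,r)$ containing $x_\star$. We sample $\Phi$ in this box and build a substitute for it on a smaller concentric box.

**Definition 3.1.** Let $0<\kappa\le1/2$ and $r>0$. A $P$-bounded mapping $\Psi:X(c,\kappa r)\to\mathbb R^n$ is a *$\kappa$-model* of $\Phi$ at $(c,r)$ if

$$|\Phi(x)-\Psi(y)|\le\max\{\|x-y\|_v,\,(1-\kappa)r\}\,Pv\tag{5}$$

for all $x\in X(c,r)$ and $y\in X(c,\kappa r)$.

At $x=y$, condition (5) permits an error comparable to $rPv$. For distant $x$ and $y$, it requires the same bound that $\Phi$ itself satisfies, with no additional term.

**Algorithm 2 (Two-stage Bisection).** Choose $x_0$ and $r_0>0$ with $x_\star\in X(x_0,r_0)$, and a tolerance $0\le\delta<1$.

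For $i=1,2,\ldots$

1. Put $c=x_{i-1}$ and $r=r_{i-1}$. Construct a $\kappa$-model $\Psi$ at $(c,r)$.
2. Let $\Pi$ be the componentwise projection onto $X(c,\kappa r)$. Find $\tilde w$ with $\|\tilde w-w\|_v\le\delta\kappa r$, where $w$ solves
$$Aw=\Psi(\Pi w).\tag{6}$$
3. Put $x_i=\Pi\tilde w$ and $r_i=(1-(1-\delta)\kappa)\,r$.

The mapping $\Psi\circ\Pi$ is $P$-bounded, so (6) has a unique solution by Lemma 2.1. Solving (6) requires no evaluation of $\Phi$.

**Theorem 3.2.** *Under (2), the iterates of Algorithm 2 satisfy*

$$\|x_i-x_\star\|_v\le r_i=(1-(1-\delta)\kappa)^i\,r_0,\qquad i=0,1,\ldots.$$

*Proof.* Assume that $x_\star\in X(c,r)$, and put $y=\Pi w$ and $R=\|x_\star-y\|_v$. We claim that $R\le(1-\kappa)r$. Suppose not. Then (5) and (2) give

$$|x_\star-w|\le|A^{-1}|\,|\Phi(x_\star)-\Psi(y)|\le\varrho Rv.\tag{7}$$

Choose $j$ with $|(x_\star)_j-y_j|=Rv_j$. The two signs are treated alike, so let $(x_\star)_j-y_j=Rv_j$. Then

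$$y_j<c_j+rv_j-(1-\kappa)rv_j=c_j+\kappa rv_j .$$

Thus $y_j$ is not the upper end of its interval, which implies $w_j\le y_j$. It follows that $(x_\star)_j-w_j\ge Rv_j$, contradicting (7). This proves the claim.

Since $\Pi$ is nonexpansive, $\|\Pi\tilde w-x_\star\|_v\le(1-\kappa)r+\delta\kappa r$. The theorem follows by induction. □

It remains to construct models from few samples. This is done row by row. Let $p\ge0$, and let $f:\mathbb R^d\to\mathbb R$ satisfy

$$|f(\xi)-f(\xi')|\le p^{\mathrm T}|\xi-\xi'|\qquad\text{for all }\xi,\xi'.\tag{8}$$

With each $\xi\in\mathbb R^d$ we associate the affine function

$$\omega_\xi(z)=\sum_{k=1}^dp_k\big(\max\{|\xi_k|,1\}-\pi(\xi_k)z_k\big)=\omega_\xi(0)-t_\xi^{\mathrm T}z,$$

where $(t_\xi)_k=p_k\pi(\xi_k)$, so that $|t_\xi|\le p$. For $z_k=\pm1$, the expression in parentheses equals $|\xi_k-z_k|$. By convexity it is at least $|\xi_k-z_k|$ for $|z_k|\le1$. Hence

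$$|f(\xi)-f(z)|\le\omega_\xi(z)\qquad\text{if }\|z\|_\infty\le1.\tag{9}$$

Considering the cases $|\xi_k|\ge1$ and $|\xi_k|<1$ separately, we also obtain

$$\omega_\xi(\zeta)\le\max\{\|\xi-\zeta\|_\infty,\,1+\lambda\}\,p^{\mathrm T}\mathbf 1\qquad\text{if }\|\zeta\|_\infty\le\lambda.\tag{10}$$

The next lemma is the central step. It produces, from the samples alone, a function $\psi$ that inherits (9) near the origin, for all $\xi$ at once.

**Lemma 3.3.** *Let $f$ satisfy (8). Define $\lambda$ and $\psi$ in one of the following ways.*

*(a) Let $Z$ be a design, $\lambda=1/(4\sqrt d)$, and $\psi(\zeta)=\bar f+\hat t^{\mathrm T}\zeta$. Here $\bar f$ is the average of $f$ over $Z$, and $\hat t$ minimizes*

$$E(t)=\operatorname*{avg}_{z\in Z}\big|\tfrac12(f(z)-f(-z))-t^{\mathrm T}z\big|\qquad\text{subject to }|t|\le p.\tag{11}$$

*(b) Let $Z'$ and $\lambda$ be as in Lemma 2.3(c), and*

$$\psi(\zeta)=\max_{|t|\le p}\ \min_{z\in Z'}\big(f(z)+t^{\mathrm T}(\zeta-z)\big).$$

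*Then $\psi$ also satisfies (8), and*

$$|f(\xi)-\psi(\zeta)|\le\omega_\xi(\zeta)\qquad\text{for all }\xi\in\mathbb R^d,\ \|\zeta\|_\infty\le\lambda.\tag{12}$$

*Proof.* In both cases $\psi$ is a maximum of affine functions whose gradients are bounded entrywise by $p$. It therefore satisfies (8). Fix $\xi$ and $\zeta$.

(a) By (9), the function $g(z)=f(z)-f(\xi)+\omega_\xi(z)$ is nonnegative on $Z$. Since $Z$ is symmetric, its average is

$$\bar g=\bar f-f(\xi)+\omega_\xi(0).$$

The odd part of a nonnegative function is bounded in modulus by its even part. Therefore

$$E(\hat t)\le E(t_\xi)=\operatorname*{avg}_{z\in Z}\tfrac12|g(z)-g(-z)|\le\bar g .$$

By (4) and the triangle inequality, $\frac12\|\hat t-t_\xi\|_2\le E(\hat t)+E(t_\xi)\le2\bar g$. As $\|\zeta\|_2\le1/4$, this gives $|(\hat t-t_\xi)^{\mathrm T}\zeta|\le\bar g$. Consequently

$$f(\xi)-\psi(\zeta)=\omega_\xi(\zeta)-\bar g-(\hat t-t_\xi)^{\mathrm T}\zeta\le\omega_\xi(\zeta).$$

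The same argument applied to $-f$, for which $-\hat t$ is a minimizer, gives the other half of (12).

(b) Choose $t=t_\xi$ in the maximum and use $f(z)\ge f(\xi)-\omega_\xi(z)$. This gives $\psi(\zeta)\ge f(\xi)-\omega_\xi(\zeta)$.

Next write $\zeta$ as a convex combination $\sum_z\gamma_zz$ of the points of $Z'$. A minimum does not exceed a weighted average, and $\sum_z\gamma_z(\zeta-z)=0$. Hence

$$\psi(\zeta)\le\sum_z\gamma_zf(z)\le f(\xi)+\sum_z\gamma_z\omega_\xi(z)=f(\xi)+\omega_\xi(\zeta).\qquad\square$$

**Theorem 3.4.** *Let (2) hold, and let $P$ have at most $d$ nonzero entries per row. At every $(c,r)$, each of the following models can be constructed from one batch of evaluations, whose points are fixed before any value is received.*

*(a) An affine $\kappa$-model with $\kappa=1/(4\sqrt d+2)$, from $O(d^2)$ evaluations of each component, or from $O(d+\log n)$ evaluations of $\Phi$.*

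*(b) For each integer $1\le m\le d$, a $\kappa$-model with $\kappa\ge\frac15\sqrt{m/d}$, from $O(2^md^2)$ evaluations of each component.*

*(c) An affine $\frac12$-model from the single value $\Phi(c)$, provided that for every pair $j,k$ the function $\Phi_j$ is known to be nondecreasing in $x_k$ or known to be nonincreasing in $x_k$.*

*In particular, Algorithm 2 with model (a) and $\delta=1/2$ satisfies*

$$\|x_i-x_\star\|_v\le\Big(1-\frac1{8\sqrt d+4}\Big)^i r_0,\tag{13}$$

*and with model (c) and $\delta=0$ it satisfies $\|x_i-x_\star\|_v\le2^{-i}r_0$.*

*Proof.* For (a) and (b), take $\lambda$ from the corresponding part of Lemma 3.3, and set

$$h=\frac1{1+2\lambda},\qquad\kappa=\lambda h,\qquad\text{so that }(1+\lambda)h=1-\kappa .$$

This gives $\kappa=1/(4\sqrt d+2)$ in (a), and $\kappa=1/(\sqrt{8d/m}+2)\ge\frac15\sqrt{m/d}$ in (b).

Write $x=c+hrV\xi$ and $y=c+hrV\zeta$. Then $y\in X(c,\kappa r)$ means $\|\zeta\|_\infty\le\lambda$. As a function of the variables in $S_j$, $f(\xi)=\Phi_j(c+hrV\xi)$ satisfies (8) with $p_k=hrP_{jk}v_k$. Define $\Psi_j(y)=\psi(\zeta)$. Then $\Psi$ is $P$-bounded, and (12) and (10) yield

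$$|\Phi_j(x)-\Psi_j(y)|\le\max\{\|x-y\|_v,\,(1+\lambda)hr\}\,(Pv)_j .$$

This is (5). The numbers of evaluations are those of Lemma 2.3.

For (c), let $T_{jk}=\pm P_{jk}$ according to the known direction, and put $\Psi(y)=\Phi(c)+T(y-c)$. Moving from $c$ to $x$ one coordinate at a time, we find numbers $\theta_{jk}\in[0,1]$ with

$$\Phi_j(x)-\Psi_j(y)=\sum_kT_{jk}\big(\theta_{jk}(x_k-c_k)-(y_k-c_k)\big).$$

By convexity in $\theta_{jk}$, each expression in parentheses has modulus at most $\max\{|x_k-y_k|,|y_k-c_k|\}$. This gives (5) with $\kappa=1/2$.

The error bounds follow from Theorem 3.2. □

For small $d$, central differences give a simpler and better model than (a). With $e_k$ the coordinate vectors, put

$$\psi(\zeta)=\frac12\sum_{k=1}^d\Big(\big(\tfrac1d+\zeta_k\big)f(e_k)+\big(\tfrac1d-\zeta_k\big)f(-e_k)\Big).$$

This affine function satisfies (8). For $\|\zeta\|_\infty\le1/d$ it is a weighted average of $f$ over points with barycenter $\zeta$, so averaging (9) proves (12). We obtain $\kappa=1/(d+2)$ from $2d$ evaluations of each component, with no linear program.

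The factor in (13) does not depend on $\varrho$, but the initial radius may. If no enclosure is known, (3) supplies one that overestimates the initial error by at most the factor $2/(1-\varrho)$. This costs $O(\sqrt d\,\Lambda)$ additional outer iterations, once.

## 4. Inner iterations

Equation (6) is again a mildly nonlinear system with the same $A$ and $P$. Under the pointwise hypotheses of [4], any of the synchronous or asynchronous methods of that paper can therefore serve as the inner iteration. This moves the factor $1/(1-\varrho)$ from the evaluations of $\Phi$ into the linear algebra. We now show that for affine models it can be removed there as well, up to logarithms.

Let $\Psi(y)=b+T(y-c)$ with $|T|\le P$. The substitution $w=c+\kappa rVu$ turns (6) into

$$u=g+B\pi(u),\qquad g=\frac{V^{-1}(A^{-1}b-c)}{\kappa r},\quad B=V^{-1}A^{-1}TV.\tag{14}$$

Here $|B|\mathbf 1\le\varrho\mathbf 1$, and we need the solution to within $\delta$ in $\|\cdot\|_\infty$.

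Let $Y$ be a random variable with density $\frac12e^{-|t|}$. For $\eta>0$ define

$$\phi_\eta(s)=\mathbb E\,\pi(s+\eta Y)=\pi(s)+\frac\eta2\big(e^{-|s+1|/\eta}-e^{-|s-1|/\eta}\big),$$

$$q_\eta(s)=1-\phi_\eta'(s)=\Pr(|s+\eta Y|>1).$$

Recall that $\Lambda=1+\ln\frac1{1-\varrho}$.

**Algorithm 3 (Inner Continuation).** Let $0<\delta<1$ and $\eta_0=4$. Compute $u_0$ with $\|u_0-g\|_\infty\le1$.

For $k=0,1,\ldots$

1. If $(\Lambda+\frac12)\eta_k\le\delta$, return $u_k$.
2. Put $D=\mathrm{diag}(\phi'_{\eta_k}(u_k))$. Compute $u_{k+1}$ with $\|u_{k+1}-u^+\|_\infty\le\eta_k/20$, where
$$(I-BD)u^+=g+B\big(\phi_{\eta_k}(u_k)-Du_k\big).\tag{15}$$
3. Put $\eta_{k+1}=\big(1-\frac1{5\Lambda}\big)\eta_k$.

The matrix $B$ is never formed. After multiplication by $AV$, equation (15) is a system for $Vu^+$ with matrix $A-TD$.

The norm of $(I-BD)^{-1}$ may be of order $1/(1-\varrho)$. The following lemma shows that the errors which actually occur are not amplified.

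**Lemma 4.1.** *(a) Let $0\le q\le\mathbf 1$ and $D=I-\mathrm{diag}(q)$. If $|f|\le q+(1-\varrho)\mathbf 1$, then $\|(I-BD)^{-1}Bf\|_\infty\le1$.*

*(b) If $|t|\le\eta/2$, then $|\phi_\eta(s+t)-\phi_\eta(s)-\phi'_\eta(s)t|\le0.15\,\eta\,q_\eta(s)$.*

*(c) For all $s$, $|\partial_\eta\phi_\eta(s)|\le\Lambda\,(q_\eta(s)+1-\varrho)$.*

*Proof.* (a) The Neumann series gives $|(I-BD)^{-1}|\le(I-|B|D)^{-1}$. Moreover,

$$|Bf|\le|B|q+(1-\varrho)\mathbf 1\le|B|q+\mathbf 1-|B|\mathbf 1=(I-|B|D)\mathbf 1 .$$

Multiplying by $(I-|B|D)^{-1}\ge O$ proves the assertion.

(b) Translation by $t$ changes the density of $\eta Y$ by a factor between $e^{-|t|/\eta}$ and $e^{|t|/\eta}$. Hence $|q_\eta(s+t)-q_\eta(s)|\le(e^{|t|/\eta}-1)q_\eta(s)$. Integrate in $t$ and use $e^{1/2}-\frac32<0.15$.

(c) Since $\mathbb EY=0$,

$$\partial_\eta\phi_\eta(s)=\mathbb E\big[Y\,1_{\{|s+\eta Y|<1\}}\big]=-\mathbb E\big[Y\,1_{\{|s+\eta Y|>1\}}\big].$$

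Its modulus is at most $\Lambda q_\eta(s)+\mathbb E(|Y|-\Lambda)_+$. The last term equals $e^{-\Lambda}$, which is at most $\Lambda(1-\varrho)$. □

**Theorem 4.2.** *Let (2) hold and let $\Psi$ be an affine model. Algorithm 3 returns the solution of (14) with error at most $\delta$ in $\|\cdot\|_\infty$. It solves at most*

$$5\Lambda\ln\frac{4\Lambda+2}{\delta}+2$$

*linear systems, each with a matrix $A-\tilde T$ where $|\tilde T|\le P$.*

*Proof.* Put $\phi_0=\pi$. For $\eta\ge0$, let $u(\eta)$ be the unique fixed point of the contraction $u\mapsto g+B\phi_\eta(u)$. It is continuous in $\eta$, and differentiable for $\eta>0$ by the implicit function theorem. Its derivative is

$$u'(\eta)=(I-BD)^{-1}B\,(\partial_\eta\phi_\eta)(u(\eta)),\qquad D=\mathrm{diag}\big(\phi'_\eta(u(\eta))\big).$$

Parts (a) and (c) of Lemma 4.1 therefore give

$$\|u(\eta)-u(\eta')\|_\infty\le\Lambda|\eta-\eta'|.\tag{16}$$

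We prove by induction that

$$\|u_k-u(\eta_k)\|_\infty\le\eta_k/2.\tag{17}$$

For $k=0$ this holds because $|\phi_\eta|\le1$, so that $\|u(\eta_0)-g\|_\infty\le1$. Assume (17), and write $\eta=\eta_k$ and $t=u(\eta)-u_k$. Subtracting (15) from the fixed point equation gives

$$(I-BD)(u(\eta)-u^+)=B\big(\phi_\eta(u_k+t)-\phi_\eta(u_k)-Dt\big),$$

where $D$ is now the matrix in (15). By parts (a) and (b) of Lemma 4.1, $\|u(\eta)-u^+\|_\infty\le0.15\,\eta$. Hence $\|u_{k+1}-u(\eta)\|_\infty\le\eta/5$. From (16) and $\eta_{k+1}\ge4\eta/5$ we obtain

$$\|u_{k+1}-u(\eta_{k+1})\|_\infty\le\frac{2\eta}5\le\frac{\eta_{k+1}}2,$$

which completes the induction.

By (16) and (17), $\|u_k-u(0)\|_\infty\le(\Lambda+\frac12)\eta_k$, so the stopping rule is valid. The count follows from $\eta_k\le4e^{-k/(5\Lambda)}$, with one further solve for $u_0$. □

Combining Theorems 3.4 and 4.2, the radius is reduced by a factor $\varepsilon\le1/2$ with

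$$O\big(\sqrt d\,\Lambda\log(2\Lambda)\log(1/\varepsilon)\big)$$

linear solves, for every $n$. For $H$-matrices these solves are cheap. Let $A_0$ be the diagonal part of $A$. Under the hypotheses of [4, Theorem 3.3], condition (18) below holds with the vector $v$ of Lemma 2.1(b) and some $\alpha>0$.

**Corollary 4.3.** *Let $A$ be an $H$-matrix with $\nu$ nonzero entries, and let $\Phi$ be $P$-bounded, where $P$ has at most $d$ nonzero entries per row. Suppose that $v>0$ and $0<\alpha<1$ are given with*

$$(\langle A\rangle-P)v\ge\alpha|A_0|v,\tag{18}$$

*together with a box $X(x_0,r_0)$ containing $x_\star$. For $0<\varepsilon\le1/2$, a vector $x$ with $\|x-x_\star\|_v\le\varepsilon r_0$ can be computed with $O(d^{5/2}\log(1/\varepsilon))$ evaluations of each component of $\Phi$ and an expected number*

$$O\big(\nu\,d^{O(1)}\log^{O(1)}(2n/\alpha)\,\log(1/\varepsilon)\big)$$

*of arithmetic operations and evaluations of elementary functions.*

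*Proof.* Since $\langle A\rangle v\le|A_0|v$, condition (18) gives $Pv\le(1-\alpha)\langle A\rangle v$. Hence (2) holds with $\varrho=1-\alpha$. Use Algorithms 2 and 3 with $\delta=1/2$, the model of Theorem 3.4(a), and the design of Lemma 2.3(a).

Each problem (11) is a linear program whose constraint matrix has size polynomial in $d$ and entries $0,\pm1$. By [21], it is solved with a number of arithmetic operations polynomial in $d$, independently of the remaining data. There are $n\le\nu$ such problems per outer iteration.

By (18), each matrix $V^{-1}A_0^{-1}(A-\tilde T)V$ has the form $I-C$ with $\|C\|_\infty\le1-\alpha$, and $C$ has at most $\nu+nd$ nonzero entries. Taking $x=x_\star$ and $y=c$ in (5) shows that $\|x_\star-A^{-1}b\|_v\le r$, so $\|g\|_\infty\le2/\kappa$. The solutions of all the scaled linear systems, and hence their right-hand sides, therefore have norm $O(\sqrt d)$. The required absolute tolerances are at least $1/(40\Lambda+20)$. Lemma 2.4 completes the proof. □

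For comparison, the bound that (18) gives for the point Jacobi method is $O(\alpha^{-1}\log(1/\varepsilon))$ sweeps.

## 5. Lower bounds

We now allow any method that works in rounds. It knows $A$, $P$, $v$ and a box $X(x_0,r_0)$ containing the solution. In each round it submits a batch of pairs $(j,x)$ and receives the values $\Phi_j(x)$. The batch may depend on all earlier answers and on random choices, and computation between rounds is free. After the last round the method returns a vector.

**Theorem 5.1.** *Let $0<\varrho<1$, and let $d,N,Q$ be positive integers such that*

$$\beta=\sqrt{2\ln(4Q)/d}<1 .$$

*Put $n=(N+1)d$ and $A=I$. There is a matrix $P\ge O$, with $d$ nonzero entries per row and $P\mathbf 1=\varrho\mathbf 1$, that has the following property. For every method using $N$ rounds and at most $Q$ component evaluations in all, there is a $P$-bounded $\Phi$ with $\|x_\star\|_\infty\le1$ for which the returned vector $\hat x$ satisfies*

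$$\|\hat x-x_\star\|_\infty\ge\big(\varrho(1-\beta)\big)^N$$

*with probability at least $5/8$.*

*Proof.* Partition vectors into blocks $x^{(0)},\ldots,x^{(N)}\in\mathbb R^d$. Let the blocks of $P$ in the positions $(k,k-1)$, with indices modulo $N+1$, be $\frac\varrho d\mathbf 1\mathbf 1^{\mathrm T}$, and let all other blocks vanish.

Put $a_k=(\varrho(1-\beta))^k$. Choose $\sigma_0,\ldots,\sigma_N$ independently and uniformly in $\{-1,1\}^d$, and define

$$\Phi(x)^{(0)}=\sigma_0,\qquad\Phi(x)^{(k)}=\varrho\,a_{k-1}\Big(\frac1d\,\sigma_{k-1}^{\mathrm T}\,\pi\big(x^{(k-1)}/a_{k-1}\big)-\beta\Big)_+\sigma_k,\quad1\le k\le N.$$

This mapping is $P$-bounded, and its fixed point has the blocks $x_\star^{(k)}=a_k\sigma_k$.

Consider a modified run. In round $i$, evaluations in the blocks $k<i$ are answered correctly, and those in the blocks $k\ge i$ are answered by zero. We may assume that the method respects its budget and returns a vector whatever answers it receives. By induction, the batch of round $i$ in this run depends only on the method's random choices and on $\sigma_0,\ldots,\sigma_{i-2}$. The returned vector is independent of $\sigma_N$.

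An evaluation in round $i$ and block $k\ge i$ is answered incorrectly only if

$$\sigma_{k-1}^{\mathrm T}\,\pi\big(x^{(k-1)}/a_{k-1}\big)>\beta d .$$

Given the history, $\sigma_{k-1}$ is still uniform. By Hoeffding's inequality, this event has conditional probability at most $e^{-\beta^2d/2}=1/(4Q)$. Hence, with probability at least $3/4$, no answer is incorrect, and the modified run coincides with the true one.

An error smaller than $a_N$ requires all $d$ signs of $\hat x^{(N)}$ to agree with those of $\sigma_N$. In the modified run this has probability at most $2^{-d}\le1/8$, since $\beta<1$ forces $d\ge3$. The true run therefore has error at least $a_N$ with probability at least $5/8$. By averaging, the same holds for some fixed choice of the signs. □

Let $\varepsilon_N(d,M,\varrho)$ be the infimum of all $\varepsilon$ with the following property: some method with $N$ rounds, and at most $M$ evaluations of each component per round, achieves $\|\hat x-x_\star\|_v\le\varepsilon r_0$ with probability at least $1/2$ on every system (1)–(2), of any order, with the given $d$ and $\varrho$.

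**Corollary 5.2.** *There is an absolute constant $C$ such that, for $\frac12\le\varrho<1$, $Cd^3\le M\le e^{d/C}$ and $1\le N\le M$,*

$$\frac1C\Big(1-\varrho+\sqrt{\frac{\ln M}d}\Big)\le\frac1N\ln\frac1{\varepsilon_N(d,M,\varrho)}\le C\Big(1-\varrho+\sqrt{\frac{\ln M}d}\Big).$$

*The first inequality is attained by a deterministic method.*

*Proof.* Algorithm 1 gives $\varepsilon_N\le\varrho^N\le e^{-N(1-\varrho)}$. For $C$ large enough, the integer $m=\lceil\frac13\log_2M\rceil$ is at most $d$, and the model of Theorem 3.4(b) uses at most $M$ evaluations of each component. With this model and $\delta=1/2$, Theorem 3.2 gives $\varepsilon_N\le\exp(-\frac N{10}\sqrt{m/d})$. Taking the better of the two methods proves the first inequality.

For the second, apply Theorem 5.1 with $Q=N(N+1)dM\le2M^4$. For $C\ge40$ we have $\beta\le\sqrt{10(\ln M)/d}\le1/2$. Hence

$$\frac1N\ln\frac1{\varepsilon_N}\le-\ln\varrho-\ln(1-\beta)\le2(1-\varrho)+2\beta.\qquad\square$$

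In this range, then, the Picard iteration is optimal in order when $1-\varrho\ge\sqrt{(\ln M)/d}$, and Algorithm 2 with the model of Theorem 3.4(b) is optimal in order otherwise. The affine model, which has the fast inner solver, loses only the factor $\sqrt{\ln M}$. These statements concern the number of rounds. We do not claim that the total number of evaluations is optimal.

A last question is whether the blockwise hypotheses of [4, Theorem 3.4], in which absolute values are replaced by norms of blocks, also allow a rate independent of $\varrho$. For deterministic methods they do not, even for $A=I$ and a single Euclidean block of order two. The underlying obstruction for nonexpansive mappings is known; see [20]. Here is a direct example.

Let a deterministic method make $N\ge1$ evaluations, and put $\gamma=4^{-N}$. We answer an evaluation at $(s,t)$ by $((1-\gamma^2)s,g(t))$, where $g$ is built as the method runs. Initially $g=0$ and $t_0=0$. Before answering the $i$th evaluation, at $(s,t)$, choose $t_i=t_{i-1}\pm4^{-i}$ so that $|t-t_i|\ge4^{-i}$. On the interval of radius $4^{1-i}$ about $t_{i-1}$, redefine $g$ to equal $t_i$ on the middle half and to return linearly to its previous value $t_{i-1}$ at the two ends.

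These intervals are nested, and the interior of each contains no earlier evaluation point. Thus no earlier answer changes. The final $g$ has Lipschitz constant $1/2$. Its fixed point $t_N$ satisfies $|t_N|<1/3$ and has distance at least $\gamma$ from every value of $t$ used. Both mappings

$$\Phi_\pm(s,t)=\Big((1-\gamma^2)s\pm\tfrac\gamma2\big(\gamma-|t-t_N|\big)_+,\ g(t)\Big)$$

therefore agree with all the answers. They are Euclidean contractions, because by convexity of the square

$$\big((1-\gamma^2)|a|+\tfrac\gamma2|b|\big)^2+\tfrac14b^2\le(1-\gamma^2)a^2+\tfrac12b^2\le(1-\gamma^2)(a^2+b^2).$$

Their fixed points $(\pm\frac12,t_N)$ lie in the unit disc and are at distance 1 from each other. Hence no number of evaluations that is independent of $\varrho$ guarantees an error below $1/2$. The pointwise and blockwise hypotheses lead to analogous convergence theorems in [4], but of the two only the pointwise one permits a bound like (13).
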